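# On the Threshold of Strong Polynomiality for Discounted Robust MDPs with $L_p$ Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. For $(s,a)$-rectangular $L_p$ sets and a constant discount factor, Asadi, Chatterjee, Montaseri and Shafiee gave strongly polynomial algorithms when $p\in\{1,\infty\}$, and proved $p$-ROOT-SUM-hardness for the other integers $p$. We ask how many state-action pairs can be uncertain before strong polynomiality is lost. We answer this for every rational $p$, in the arithmetic model and without complexity assumptions. Our results are as follows:

(a) $p$-ROOT-SUM with rational inputs has no strongly polynomial algorithm, even if the algorithm may toss coins, extract roots, and spend an extra factor $L^{1-\varepsilon}$ of operations on inputs of bit-length $L$;

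(b) for $p=2$, RMDPs with $k$ uncertain pairs can be solved exactly with $2^{O(k)}$ times polynomially many operations, and a strongly polynomial algorithm exists precisely when $k$ is at most logarithmic in the number of states;

(c) for every other rational $1<p<\infty$, one uncertain pair already rules out a strongly polynomial algorithm.

## 1 Introduction

**Robust Markov decision processes.** The transition probabilities of a Markov decision process (MDP) are often estimates. An RMDP replaces each estimate by a set of distributions, and the agent minimizes its expected discounted cost against the worst choice from these sets [Iye05, NE05]. A common choice of set is an $L_p$ ball around the estimate.

**Previous computational results.** With a constant discount factor, policy iteration is strongly polynomial for MDPs [Ye11] and for RMDPs with $L_\infty$ or $L_1$ sets [ACG+26, ACMS26]. Zhong and Ye [ZY26] sharpened these bounds and extended them to further polytopes. For integers $1<p<\infty$, the threshold problem is $p$-ROOT-SUM-hard [ACMS26].

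**The question.** This hardness result does not by itself exclude any algorithm, since $p$-ROOT-SUM may well be easy. Its reduction also uses one uncertain state per radical and treats all exponents alike. Yet a model may be known exactly except at a few state-action pairs. We therefore ask:

> For a given $p$, how many uncertain pairs can a strongly polynomial algorithm handle?

**Our contributions.** With $n$ states, the answer is: all of them for $p\in\{1,\infty\}$, $\Theta(\log n)$ for $p=2$, and none for any other rational $p$. The first case is from [ACMS26]. For the rest, we first prove an unconditional exponential lower bound for ROOT-SUM (Theorem 1). Second, for $p=2$ we give an exact algorithm that is single-exponential in the number of uncertain pairs, with a matching lower bound (Theorem 2). Third, for the remaining exponents we show that the right parameter is the number of uncertain *transitions*, again with matching bounds (Theorem 3).

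**Technical contributions.** There are three ingredients.

- We show that an algorithm cannot compute a function with a zero of high algebraic degree while keeping its values short at all nearby rational inputs.
- We find the optimal faces of $k$ Euclidean uncertainty sets in polynomially many rounds, by counting the binary scales of the errors that wrong faces cause.
- The power decomposition of [ACMS26] needs rounding. We replace it by a polynomial identity, which packs a whole ROOT-SUM instance into one ball.

**Related works.** For general polytopes, a strongly polynomial RMDP algorithm would give one for linear programming [ZY26]. Suilen and Pérez [SP26] classify polytopic RMDPs in the Turing model. Neither work gives an unconditional lower bound of our kind.

Sums of square roots can be compared with polynomially many operations on exponentially long numbers [Tiw92], which places the problem in the counting hierarchy [ABKM09]. Testing equality takes polynomial time [Blö91]. Algebraic degree is a classical obstacle to *writing down* optimal solutions [Baj88], whereas our lower bounds concern a one-bit output. Systems of a fixed number of quadratic constraints are tractable [Bar93], but a Euclidean uncertainty set also has up to $n$ nonnegativity constraints.

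The closest lower bound is that of Cucker, Shub and Smale [CSS94], who use the degree of a decision boundary in Koiran's weak model [Koi97]. That model bounds degrees by definition, and strong polynomiality does not. For example, "$x\ge 2^{2^n}$ and $y\ge x^{2^n}$" has a boundary of degree $2^n$. It is still decidable in strongly polynomial time, because only very long inputs reach the second test. We bridge this gap with the auxiliary polynomial method of transcendence theory, in the spirit of [BP89].

Our algorithm uses the scale-counting lemma of [ACG+26], a relative of a lemma of Goemans [Rad98]. Jumping between critical scales by exact solves is an idea of Vavasis and Ye [VY96]. Our polynomial identity is a variant of Hilbert's identities for Waring's problem; see [Rez92].

## 2 Preliminaries

**Notation.** We write $\Delta(X)$ for the distributions on $X$, and $[k]$ for $\{1,\dots,k\}$. An integer $u$ has size $\lceil\log_2(|u|+1)\rceil+1$. The size of an algebraic number is the total size of the coefficients of its minimal polynomial over $\mathbb Z$. For a rational number this is the usual bit-length. The *scale* of a real $y\neq0$ is $\lfloor\log_2|y|\rfloor$.

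**Robust MDPs.** We fix a rational discount factor $\gamma\in(0,1)$ and an exponent $p$. An RMDP has $n$ states, $m$ actions and a cost $c(s)$ at each state. Each pair $(s,a)$ has a successor set $\mathit{Succ}(s,a)$, a nominal distribution $\hat{\mathfrak p}_{s,a}$ on it, and a radius $\delta_{s,a}\ge0$. Its uncertainty set is
$$\mathcal P(s,a)=\{\mathfrak p\in\Delta(\mathit{Succ}(s,a)):\|\mathfrak p-\hat{\mathfrak p}_{s,a}\|_p\le\delta_{s,a}\}.$$
All data are rational, of total size $L$. A robust Markov chain (RMC) is an RMDP with one action.

A pair is *uncertain* if its radius is positive. We write $k$ for the number of uncertain pairs. We write $K$ for the number of *uncertain transitions*, which is the sum of $|\mathit{Succ}(s,a)|$ over these pairs.

**Values and policies.** Let $h_{s,a}(v)=\max_{\mathfrak p\in\mathcal P(s,a)}\mathfrak p^\top v$. The value vector $v^\star$ is the unique solution of $v_s=c(s)+\gamma\min_a h_{s,a}(v)$ [Iye05, NE05]. A policy $\sigma$ maps states to actions, and its value $v^\sigma$ solves the same equations with $a=\sigma(s)$. It is optimal if $v^\sigma=v^\star$. An *absorbing state of value $w$* is a state with a certain self-loop and cost $(1-\gamma)w$.

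**Problem statement.** We study two problems with discrete outputs.

> **Problem Threshold.** Given an RMDP, a state $s_0$ and a rational $\lambda$, decide whether $v^\star(s_0)\ge\lambda$.

> **Problem Policy.** Given an RMDP, output an optimal policy.

## 3 Overview of Results

### 3.1 Complexity Definitions

**Strongly polynomial algorithms.** We work in the arithmetic model. A step loads an input number or a rational constant, applies $+,-,\times,\div$ to earlier numbers, or branches on a sign. These steps are the only access to the numerical input. In particular, there is no instruction for reading a numerator, a denominator or a bit-length. An algorithm is *strongly polynomial* if it takes $\mathrm{poly}(n,m)$ steps and forms only numbers of size $\mathrm{poly}(n,m,L)$.

**Budget.** Our lower bounds cover a larger class of algorithms. Fix any integer $\kappa\ge2$. A step may also toss a coin, or take the positive $r$-th root of a positive number for some $r\le\kappa$. The output only has to be correct with probability greater than $1/2$.

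Such an algorithm has *budget $W$* if, on every input of size $L$, every run

- takes at most $WL^{1-1/\kappa}$ steps, and
- forms only numbers of size at most $WL^{\kappa}$.

Here $W$ may depend on the dimensions of the instance. Every strongly polynomial algorithm has polynomial budget for some $\kappa$. No uniformity is assumed: once the discrete part of the input is fixed, an algorithm is any tree of such steps. Implied constants may depend on $\gamma$, $\kappa$ and the exponents.

**ROOT-SUM.** Let $a\ge1$ and $b\ge2$ be coprime integers. Given positive rationals $x_1,\dots,x_k$ and a rational $t$, the $\frac ba$-ROOT-SUM problem asks whether
$$\Sigma(x):=\sum_{i=1}^k x_i^{a/b}\ \ge\ t .$$
An input with $\Sigma(x)=t$ is a *tie*. The case $a=1$, $b=p$ is $p$-ROOT-SUM, which [ACMS26] states for integer inputs.

### 3.2 Main Results

**Theorem 1.** *Every algorithm for $\frac ba$-ROOT-SUM with $k$ terms has budget $2^{\Omega(k)}$. This holds even if $x\in(1,2^b)^k$ and either answer is accepted at a tie. The same bound holds for deciding whether the input is a tie.*

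**Theorem 2.** *Let $p=2$.*

1. *Threshold and Policy can be solved deterministically, without extracting roots, in $2^{O(k)}\mathrm{poly}(n,m)$ steps on rationals of size $2^{O(k)}\mathrm{poly}(n,m)L$.*
2. *Both problems require budget $2^{\Omega(k)}$, even with $O(k)$ states and at most two actions.*

**Theorem 3.** *Let $p\in(1,\infty)$ be rational, with $p\ne2$.*

1. *Threshold and Policy can be solved as in Theorem 2, with $K$ in place of $k$.*
2. *Both problems require budget $2^{\Omega(K)}$, even with one uncertain pair, $O(K)$ states and at most two actions.*

**Corollary 1.** *Let $p\ge1$ be rational or $\infty$, and let $k(n)\ge1$. Consider the RMDPs with $n$ states and at most $k(n)$ uncertain pairs. Each of the two problems has a strongly polynomial algorithm on this class if and only if $p\in\{1,\infty\}$, or $p=2$ and $k(n)=O(\log n)$.*

*Proof.* The algorithms come from [ACMS26, Theorems 1 and 2] and Theorem 2. For the converse, pad the hard instances to $n$ states with unreachable absorbing states. A strongly polynomial algorithm then solves them with budget $\mathrm{poly}(n)$. But they require budget $2^{\Omega(\min(k(n),n))}$ for $p=2$, and $2^{\Omega(n)}$ for the other exponents. ∎

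| Exponent | Optimal budget, up to polynomial factors | Uncertain pairs allowed in strongly polynomial time | Reference |
|---|---|---|---|
| $1,\infty$ | $1$ | all | [ACG+26, ACMS26] |
| $2$ | $2^{\Theta(k)}$ | $\Theta(\log n)$ | **Theorem 2** |
| other rational | $2^{\Theta(K)}$ | none | **Theorem 3** |

**Significance.** The exponent $2$ forms a class of its own, which ROOT-SUM-hardness does not reveal. It is the only $p\in(1,\infty)$ for which both $p$ and its conjugate $q=p/(p-1)$ are integers. For the other exponents, even comparing a single Bellman update with a threshold is not strongly polynomial.

Theorem 1 also has consequences outside RMDPs. We have $\sum_i\sqrt{x_i}\ge t$ exactly when the system $y_i^2\le x_i$, $\sum_iy_i\ge t$ is feasible. Hence second-order cone feasibility and semidefinite feasibility have no strongly polynomial algorithm. Moreover, tie detection is solvable in polynomial time [Blö91], but not in strongly polynomial time.

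## 4 Overview of Theorem 1: An Unconditional Lower Bound for ROOT-SUM

The proof, given in Appendix A, has three parts.

**A short generic tie.** The map $\Phi(y)=(y_1^b,\dots,y_k^b,\sum_iy_i^a)$ produces ties with few bits. We choose one that satisfies no accidental equation of the algorithm. On this input, the algorithm must form a nonzero function $f$ of the input that vanishes at all nearby ties.

**Stability.** The tie is short, so every number formed on it is short. Hence all inputs that agree with it to polynomially many bits also reach the step that forms $f$. At those inputs, the values of $f$ must be short as well.

**Short values force low degree.** We move $x$ slightly so that $\Sigma(x)$ has algebraic degree $b^k$. The function $t\mapsto f(x,t)$ then has a zero of that degree and many short values. Siegel's lemma shows that these two properties conflict unless the budget is exponential.

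## 5 Overview of Theorem 2: RMDPs with Few $L_2$ Uncertainty Sets

The full proof is in Appendix B.

**Reduction to $k$ unknowns.** Policy iteration evaluates $O(nm)$ policies [ACMS26, Theorem 1], so we fix a policy $\sigma$. Number the uncertain pairs, and let $h_1,\dots,h_k$ be their functions $h_{s,a}$. For $z\in\mathbb R^k$, let $v(z)$ solve the linear system
$$v_s=\begin{cases}c(s)+\gamma z_i&\text{if }(s,\sigma(s))\text{ is uncertain pair }i,\\ c(s)+\gamma\,\hat{\mathfrak p}_{s,\sigma(s)}^\top v&\text{otherwise.}\end{cases}$$
Gaussian elimination computes the affine map $v(\cdot)$, which is $\gamma$-Lipschitz in the maximum norm. Thus $G(z)=(h_i(v(z)))_{i\in[k]}$ is a $\gamma$-contraction, and its fixed point $z^\star$ satisfies $v(z^\star)=v^\sigma$. Policy improvement and the threshold test need only the signs of rational affine functions at $z^\star$.

**Faces.** Fix an uncertain pair and a nonempty set $F$ of its successors. Let $o_F$ be the distribution obtained from $\hat{\mathfrak p}$ by spreading the mass outside $F$ evenly over $F$. Call $F$ *admissible* if $\|o_F-\hat{\mathfrak p}\|_2\le\delta$, and then put $r_F=(\delta^2-\|o_F-\hat{\mathfrak p}\|_2^2)^{1/2}$. Let $\Pi_F$ be the orthogonal projection onto the vectors that are supported on $F$ and sum to zero.

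The ball meets the affine hull of $\Delta(F)$ in a disc with center $o_F$ and radius $r_F$. The maximum of $\mathfrak p^\top v$ on this disc, and a maximizer, are
$$h_F(v)=o_F^\top v+r_F\|\Pi_Fv\|_2,\qquad \mathfrak p_F(v)=o_F+r_F\frac{\Pi_Fv}{\|\Pi_Fv\|_2}.$$
If $\Pi_Fv=0$, we put $\mathfrak p_F(v)=o_F$. An admissible $F$ is *active at $v$* if $\mathfrak p_F(v)\ge0$ and $h_F(v)=h(v)$.

**The algorithm.** Let $\mathrm{res}(z)=\|G(z)-z\|_\infty$. The parameter $J=k\,n^{O(1)}$ is fixed in Appendix B.

> **Algorithm 1: Exact policy evaluation for $L_2$ sets**
>
> Start from $z=0$. While $\rho:=\mathrm{res}(z)>0$, do the following.
>
> 1. Compute $\tilde z$ with $\|\tilde z-z^\star\|_\infty\le2^{-J}\rho$ by rounded value iteration.
> 2. For each $i\in[k]$, find a set $F_i$ that is active for pair $i$ at $v(\tilde z)$.
> 3. For each of the $2^k$ choices $r_i\in\{0,r_{F_i}\}$, compute points meeting every connected component of the real solution set of
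> $$\big(y_i-o_{F_i}^\top v(y)\big)^2=r_i^2\,\|\Pi_{F_i}v(y)\|_2^2\qquad(i\in[k]).\tag{1}$$
> 4. Replace $z$ by a computed point of least residual.

**Few rounds suffice.** There are exponentially many faces, but the errors $h_F(v^\sigma)-h(v^\sigma)$ have only polynomially many scales. Each round permanently passes one of these scales. The coefficients of (1) depend on earlier rounds only through the sets $F_i$, so degrees and bit-lengths do not accumulate.

**Lower bound.** When the adversary empties two successors, its remaining squared radius is a difference of squares. This lets one state compute $\sqrt x$ from data that are affine in $x$.

## 6 Overview of Theorem 3: One $L_p$ Uncertainty Set

The full proof is in Appendix C.

**Two sources of radicals.** If $q$ is not an integer, the dual norm is a sum of radicals of the successor values, as exploited in [ACMS26]. If $p$ is not an integer, the distance to a face is a sum of radicals of the nominal probabilities. One of these cases applies whenever $p\neq2$.

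**Removing the outer root.** In both cases the sum sits under another root. We add successors whose data are polynomials in $t$ and $\sum_i x_i$. They are chosen so that the expression under the outer root is a known perfect power at every tie.

**Upper bound.** The optimality conditions describe $z^\star$ with $O(K)$ variables and constraints.

## 7 Conclusion and Limitations

For every rational $p$, we have determined how much $L_p$ uncertainty is compatible with strong polynomiality at a constant discount factor. There are three limitations.

First, the lower bounds concern the arithmetic model with rational inputs. They do not cover integer-only inputs, or models with a floor instruction or access to denominators. In particular, they leave the Turing complexity of ROOT-SUM open.

Second, the proof uses both the step bound and the size bound, including at ties. It gives no bound on the number of steps alone.

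Third, we have not optimized the polynomial factors in Algorithm 1, and we do not know whether its dependence on the discount factor can be removed.

## A Proof of Theorem 1: An Unconditional Lower Bound for ROOT-SUM

Let $\alpha$ be an algebraic number of size at most $B$. Its degree is less than $B$, and the coefficients of its minimal polynomial are less than $2^{B-1}$ in absolute value. By Cauchy's root bound, all conjugates of $\alpha$ have modulus at most $2^B$, and $|\alpha|\ge2^{-B}$ unless $\alpha=0$.

We also use the fact that a nonzero polynomial of degree $D$ cannot vanish on a grid with more than $D$ values per coordinate.

### A.1 Equations for Computed Functions

A *program* is a sequence of steps without branching or coins, on inputs $z=(z_1,\dots,z_\ell)$. A *realization* on a connected open subset of $\mathbb C^\ell$ assigns a holomorphic function to each step, consistently with the instructions. Any complex root may be used, and no divisor may vanish anywhere. The *result* is the last function.

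**Lemma 1.** *Every program of length at most $T$ has a polynomial $P(z,w)$ of degree at most $\kappa^{2T}$ with $P(z,0)\not\equiv0$ and the following property. If $f\not\equiv0$ is the result of a realization, then $P(z,f(z))\equiv0$. In particular, every zero of $f$ is a zero of $P(\cdot,0)$.*

*Proof.* Introduce a variable for each step and one for the inverse of each divisor. The instructions become at most $2T$ equations of degree at most $\kappa$. Their complex solution set has finitely many points over each $z$, so it has dimension at most $\ell$. By Bézout's inequality, its degree is at most $\kappa^{2T}$.

Project this set onto the inputs and the result. Neither dimension nor degree increases, so the image lies in a hypersurface of $\mathbb C^{\ell+1}$ of degree at most $\kappa^{2T}$ [Hei83]. Write its equation as $w^eP(z,w)=0$ with $P(z,0)\not\equiv0$. Holomorphic functions on a connected open set form an integral domain, so the factor $f^e$ can be cancelled. ∎

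### A.2 Short Values Force Low Degree

**Lemma 2.** *Let $d\ge2$, $D$ and $B$ be positive integers. Put $N=2d^2D$ and $R=3N$, and assume $R\le2^B$. Let $\varphi\not\equiv0$ be holomorphic near the disc $|\zeta|\le R$, with $|\varphi|\le1$ on the disc. Suppose that*

- *$P(\zeta,\varphi(\zeta))\equiv0$ for some nonzero polynomial $P$ of degree at most $D$;*
- *$\varphi(1),\dots,\varphi(N)$ are algebraic numbers of size at most $B$;*
- *$\varphi$ has a zero in the disc that is algebraic of degree $d$.*

*Then $d<14B^3$.*

*Proof.* Suppose $d\ge14B^3$, and put $I=\lfloor d^2/(2B)\rfloor$. Then $7B^2d\le I\le N$.

*The auxiliary polynomial.* We seek a nonzero $A(\zeta,w)=\sum_{0\le i,l<d}A_{il}\zeta^iw^l$ with integer coefficients such that $E(\zeta)=A(\zeta,\varphi(\zeta))$ vanishes at $1,\dots,I$.

Let $\alpha=\varphi(j)$, and let $g$ be the leading coefficient of its minimal polynomial. In the power basis of $\mathbb Q(\alpha)$, multiplication by $g\alpha$ keeps coordinates integral and multiplies their maximum by at most $2^B$. Hence $g^dE(j)=0$ amounts to at most $B$ linear equations in the $A_{il}$, with integer coefficients bounded by $2^{Bd}R^d\le2^{2Bd}$.

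There are at most $d^2/2$ equations in $d^2$ unknowns. Siegel's lemma [HS00] states that $u$ homogeneous equations in $u'\ge2u$ unknowns, with integer coefficients bounded by $H$, have a nonzero integer solution bounded by $u'H$. We obtain $A$ with
$$\sum_{i,l}|A_{il}|\le d^4\,2^{2Bd}\le2^{3Bd}.$$

*Extrapolation.* On the disc we have $|E|\le2^{4Bd}$. The maximum principle for $E(\zeta)/\prod_{i\le I}(\zeta-i)$ gives, for every $j\in[N]$,
$$|E(j)|\le2^{4Bd}\Big(\frac N{R-N}\Big)^I=2^{4Bd-I}.$$
With $\alpha$ and $g$ as above, $g^dE(j)$ is an algebraic integer of $\mathbb Q(\alpha)$. Its modulus is at most $2^{5Bd-I}$, and its images under all embeddings have modulus at most $2^{6Bd}$. Its norm is therefore an integer of absolute value at most $2^{6B^2d-I}<1$. So $E(j)=0$ for all $j\in[N]$.

*Conclusion.* Some irreducible factor $P_1$ of $P$ vanishes on the graph of $\varphi$. The curves $P_1=0$ and $A=0$ share $N>2dD$ points. By Bézout's theorem, $P_1$ divides $A$, so $E\equiv0$.

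Write $A=w^e\tilde A$ with $\tilde A(\zeta,0)\not\equiv0$. Since $\varphi\not\equiv0$, we get $\tilde A(\zeta,\varphi(\zeta))\equiv0$. Thus every zero of $\varphi$ is a root of the integer polynomial $\tilde A(\zeta,0)$, which has degree less than $d$. This is a contradiction. ∎

### A.3 Main Proof of Theorem 1

Consider an algorithm of budget $W$ for $k$ terms. We may assume that $W\ge k$ is an integer. We will show that $b^k\le W^{O(1)}$, which proves the theorem.

**Step 1: A short generic tie.** Let $T\ge k$. The tree has at most $3^{T+1}$ nodes of depth at most $T$. The path to a node that forms a number defines a program in $z=(x,t)$. Substituting $z=\Phi(y)$ gives a program in $y$ of length $O(T)$.

Apply Lemma 1 to each of these programs in $y$, and multiply the polynomials $P(y,0)$. The product is nonzero and has degree $2^{O(T)}$. So it is nonzero at some $y_0\in[5/4,7/4]^k$ whose coordinates are dyadic with $O(T)$ bits.

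The tie $z_0=(x_0,t_0)=\Phi(y_0)$ has size at most $L_0=C_0kT$, for an integer constant $C_0$ independent of $T$. Choose $T=W^\kappa(C_0k)^{\kappa-1}$. Then $WL_0^{1-1/\kappa}=T$, so every run on $z_0$ ends within $T$ steps. All numbers on these runs have size at most $B_0=WL_0^\kappa$.

**Step 2: Stability.** Put $\beta=2^{3B_0+2}$ and $\varrho=\beta^{-T-1}$. Let $\mathbb D=\{z\in\mathbb C^{k+1}:\|z-z_0\|_\infty\le\varrho\}$. All rational points of $\mathbb D$ are valid inputs.

Fix a run on $z_0$. We claim that its $j$-th number extends, using principal roots, to a function $f_j$ holomorphic near $\mathbb D$ with
$$|f_j(z)-f_j(z_0)|\le\beta^j\varrho\le\beta^{-1}\qquad(z\in\mathbb D).\tag{2}$$
We use induction on $j$. At $z_0$, operands have modulus at most $2^{B_0}$, and divisors and radicands have modulus at least $2^{-B_0}$. Suppose the operands move by at most $\varepsilon\le\beta^{-1}$. Then divisors stay nonzero and radicands stay in the right half-plane. A sum or difference moves by at most $2\varepsilon$, a product by $2^{B_0+2}\varepsilon$, a quotient by $2^{3B_0+2}\varepsilon$, and a root by $2^{B_0+1}\varepsilon$. This proves (2).

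In particular, if $f_j(z_0)\ne0$, then $f_j$ has constant sign on the real points of $\mathbb D$.

**Step 3: A function that vanishes on the ties.** Suppose that on every run on $z_0$, each $f_j$ is either identically zero or nonzero at $z_0$. Then all rational points of $\mathbb D$ have the same runs, and so the same output distribution. This contradicts correctness on $z_0$ and $(x_0,t_0\pm\varrho)$, in each version of the problem.

Hence some run has a first function $f\not\equiv0$ with $f(z_0)=0$. All earlier tests on this run have constant outcomes on the real points of $\mathbb D$. So every rational $z\in\mathbb D$ has a run that forms $f(z)$, which gives
$$\mathrm{size}(f(z))\le W\,\mathrm{size}(z)^\kappa.\tag{3}$$
By (2), we also have $|f|\le1$ on $\mathbb D$.

For a suitable constant $C_1$, the map $\Phi$ sends $Y=\{y\in\mathbb C^k:\|y-y_0\|_\infty<\varrho/(C_1k)\}$ into $\mathbb D$. The function $f\circ\Phi$ vanishes at $y_0$. By Lemma 1 and the choice of $y_0$, it vanishes on all of $Y$.

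**Step 4: A tie of high degree.** Let $P$ be the polynomial that Lemma 1 gives for the program of $f$, and let $D=\kappa^{2T}$. Let $\pi_1,\dots,\pi_k$ be the first $k$ primes. Consider the points $y\in Y$ with $y_i=u_i\pi_i^{1/b}$, where $u_i>0$ is dyadic. Allowing $O(TB_0)$ bits leaves more than $D$ choices for each $u_i$. We can therefore choose $y$ so that the rational point $x'=(\pi_iu_i^b)_{i\in[k]}$ satisfies $P(x',t,0)\not\equiv0$ as a polynomial in $t$.

It follows that $f(x',\cdot)\not\equiv0$. By Step 3, this function vanishes at
$$t^\star=\sum_iu_i^a\pi_i^{a/b}.$$

Besicovitch's theorem [Bes40] states that $\mathbb Q(\pi_1^{1/b},\dots,\pi_k^{1/b})$ has degree $b^k$. An embedding of this field multiplies each $\pi_i^{1/b}$ by a $b$-th root of unity $\omega_i$. If it fixes $t^\star$, then comparing real parts gives $\omega_i^a=1$ for all $i$. Since $\gcd(a,b)=1$, every $\omega_i$ equals $1$. So $t^\star$ generates the field and has degree $b^k$.

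**Step 5: Conclusion.** Take $d=b^k$, let $N$ and $R$ be as in Lemma 2, and put
$$\varphi(\zeta)=f(x',\,t_0+\varrho\zeta/R).$$
Its zero $R(t^\star-t_0)/\varrho$ lies in the disc and has degree $d$. We have $\log R=O(T)$, so the inputs $(x',t_0+\varrho j/R)$ with $j\in[N]$ have size $O(kTB_0)$. By (3), the hypotheses of Lemma 2 hold with
$$B=O\big(W(kTB_0)^\kappa\big)=W^{O(1)}.$$
Hence $b^k<14B^3=W^{O(1)}$. ∎

## B Proof of Theorem 2: RMDPs with Few $L_2$ Uncertainty Sets

We use the notation of Section 5 and put $\theta=1-\gamma$. We may cap all radii at $2$, since this changes no uncertainty set. Because $G$ is a $\gamma$-contraction,
$$\theta\|z-z^\star\|_\infty\le\mathrm{res}(z)\le2\|z-z^\star\|_\infty.\tag{4}$$
We rely on two known results.

**Fact 1** ([BPR06, Theorem 13.22] and its complexity analysis). *Given $s$ polynomials of degree at most $d\ge2$ in $\ell$ variables, $(sd)^{O(\ell)}$ arithmetic operations and comparisons suffice to compute points meeting every connected component of every realizable sign condition, with the signs at these points. Each point is a tuple of rational functions of one real algebraic number, which is specified by a polynomial and the signs of its derivatives. All degrees are $O(d)^\ell$. If the coefficients have total size $L$, the numbers formed have size $(sd)^{O(\ell)}L$.*

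The size bound is stated there for integer coefficients. It applies equally to rational ones, because the numbers formed are quotients of integer polynomials in the coefficients, of degree and coefficient size $(sd)^{O(\ell)}$.

**Fact 2** ([ACG+26, Lemma 8]). *The nonzero subset sums of $N\ge2$ real numbers have $O(N\log N)$ distinct scales.*

The cited lemma treats numbers with distinct absolute values. A small perturbation reduces the general case to it, since it moves the scale of each nonzero sum by at most one.

### B.1 Active Sets

**Lemma 3.** *For every uncertain pair and every $v$, an active set exists. One can be found with $\mathrm{poly}(n)$ sign tests on expressions of bounded degree in $v$ and a bounded number of square roots.*

*Proof.* Let $\mathfrak p$ attain $h(v)$. Slater's condition holds at $\hat{\mathfrak p}$. So there are $\mu\ge0$ and $\omega$ with $v_j\le\omega+\mu(\mathfrak p_j-\hat{\mathfrak p}_j)$ for all successors $j$, and equality holds when $\mathfrak p_j>0$.

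If $\mu>0$, the support of $\mathfrak p$ is $F=\{j:v_j+\mu\hat{\mathfrak p}_j>\omega\}$. The point $\mathfrak p$ is a local, hence global, maximizer on the disc of $F$. Either $\mathfrak p=\mathfrak p_F(v)$, or $\Pi_Fv=0$ and $o_F$ is also optimal. In both cases $F$ is active.

If $\mu=0$, the set $F$ of successors of largest value contains the support of $\mathfrak p$. So it is admissible. It satisfies $\Pi_Fv=0$, and it is active.

Thus some active set is a prefix of the successors sorted by $v_j+\mu\hat{\mathfrak p}_j$, for some $\mu\ge0$. This order changes at $O(n^2)$ values of $\mu$, so linear tests in $v$ produce a list of $O(n^3)$ candidates. Every admissible candidate with $\mathfrak p_F(v)\ge0$ has $h_F(v)\le h(v)$. Among these, one with the largest $h_F(v)$ is active. ∎

### B.2 Scales of the Face Errors

Let $\Gamma$ be the set of nonzero numbers of the form
$$\big|\,o_F^\top v^\sigma+r\|\Pi_Fv^\sigma\|_2-z_i^\star\,\big|,$$
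where $i\in[k]$, the set $F$ is admissible for pair $i$, and $r\in\{0,r_F\}$.

**Lemma 4.** *The set $\Gamma$ has at most $\Lambda=k\,n^{O(1)}$ scales, where $\Lambda$ does not depend on the numerical data.*

*Proof.* Fix $i$ and the cardinality $|F|$, and write $v=v^\sigma$. Define
$$A_F=o_F^\top v-z_i^\star=\sum_{j\in F}\hat{\mathfrak p}_jv_j+\frac1{|F|}\sum_{j\notin F}\hat{\mathfrak p}_j\sum_{j\in F}v_j-z_i^\star$$
and $B_F=r_F^2\|\Pi_Fv\|_2^2$. The two factors of $B_F$ are
$$r_F^2=\delta^2-\sum_{j\notin F}\hat{\mathfrak p}_j^2-\frac1{|F|}\Big(\sum_{j\notin F}\hat{\mathfrak p}_j\Big)^2,\qquad\|\Pi_Fv\|_2^2=\sum_{j\in F}v_j^2-\frac1{|F|}\Big(\sum_{j\in F}v_j\Big)^2.$$
So $A_F$, $B_F$ and $A_F^2-B_F$ are polynomials of degree at most $4$ in the indicator vector of $F$. Each value of such a polynomial is a subset sum of its $O(n^4)$ coefficients. By Fact 2, each of the three has $n^{O(1)}$ scales.

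For $r=0$, the number in question is $|A_F|$. For $r=r_F$, it is
$$|A_F|+\sqrt{B_F}\quad\text{if }A_F\ge0,\qquad\frac{|A_F^2-B_F|}{|A_F|+\sqrt{B_F}}\quad\text{if }A_F<0.$$
In each case its scale is determined, up to an additive constant, by the scales of the three polynomials, where zero counts as one extra scale. Summing over $i$ and $|F|$ proves the lemma. ∎

### B.3 Bound on the Number of Rounds

Put $C=16n/\theta$ and $J=\Lambda\lceil\log_2(24C/\theta)\rceil+1$.

**Lemma 5.** *If a round of Algorithm 1 starts with residual $\rho$ and ends with residual $\rho'$, then some $\eta\in\Gamma\cup\{0\}$ satisfies $\rho'\le4\eta/\theta\le\rho/2$.*

*Proof.* Consider the numbers $e=2^{-j}\rho$ with $j\in[J]$. The numbers of any one scale meet the interval $(\theta e/4,\,3Ce]$ for at most $\lceil\log_2(24C/\theta)\rceil$ of them. By Lemma 4, we can fix $e$ such that
$$\Gamma\cap(\theta e/4,\,3Ce]=\emptyset.\tag{5}$$
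The box $\mathcal B=\{y:\|y-z^\star\|_\infty\le e\}$ contains $\tilde z$. Choose $r_i=r_{F_i}$ if $\|\Pi_{F_i}v(\tilde z)\|_2\ge Ce$, and $r_i=0$ otherwise. Define
$$H_i(y)=o_{F_i}^\top v(y)+r_i\|\Pi_{F_i}v(y)\|_2 .$$

*$H$ is a contraction on $\mathcal B$.* If $r_i=0$, then $H_i$ is $\gamma$-Lipschitz, because $o_{F_i}$ is a distribution.

Now let $r_i>0$ and $y\in\mathcal B$. The vector $\Pi_{F_i}v(y)$ is within Euclidean distance $2\sqrt n\,e$ of $\Pi_{F_i}v(\tilde z)$. So it is nonzero, and the two corresponding unit vectors differ by at most $4\sqrt n/C$. The gradient of $h_{F_i}$ at $v(y)$ is $\mathfrak p_{F_i}(v(y))$. Since $\mathfrak p_{F_i}(v(\tilde z))$ is a distribution and $r_i\le2$,
$$\|\mathfrak p_{F_i}(v(y))\|_1\le1+8n/C=1+\theta/2 .$$
Thus $H$ has Lipschitz constant at most $\gamma(1+\theta/2)\le1-\theta/2$ on $\mathcal B$.

*$H$ almost fixes $z^\star$.* Each $F_i$ is active at $v(\tilde z)$, so $\|H(\tilde z)-G(\tilde z)\|_\infty\le2Ce$. Both maps are $1$-Lipschitz on $\mathcal B$, and hence
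$$\eta:=\|H(z^\star)-z^\star\|_\infty\le2Ce+2e\le3Ce.$$
By definition, $\eta\in\Gamma\cup\{0\}$. So (5) improves this bound to $\eta\le\theta e/4$.

*The algorithm finds the fixed point of $H$.* By the last two paragraphs, $H$ maps $\mathcal B$ into itself. It has a unique fixed point $y^\circ$ there, and $\|y^\circ-z^\star\|_\infty\le2\eta/\theta\le e/2$.

If $r_i>0$, then $y^\circ_i-o_{F_i}^\top v(y^\circ)>0$. Near $y^\circ$, system (1) is therefore equivalent to $y=H(y)$. So $y^\circ$ is an isolated solution of (1), and Step 3 computes it. By (4),
$$\rho'\le\mathrm{res}(y^\circ)\le4\eta/\theta\le e\le\rho/2.\qquad∎$$

**Proof of Theorem 2, Item 1.** By Lemma 5, the number $\eta$ at least halves from one round to the next, and the loop ends once $\eta=0$. The nonzero values of $\eta$ therefore have distinct scales. So Algorithm 1 reaches $z^\star$ within $\Lambda+1$ rounds. It remains to implement a round.

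In Step 3, the system (1) has rational coefficients of size $\mathrm{poly}(n)L$. Summing squares turns it into one quartic equation in $k$ variables. By Fact 1, Step 3 takes $2^{O(k)}\mathrm{poly}(n)$ operations. Every point it returns has a representation of degree $2^{O(k)}$ and size $2^{O(k)}\mathrm{poly}(n)L$, whatever the round.

For Step 1, consider the map $w\mapsto(G(z+\rho w)-z)/\rho$. It is a $\gamma$-contraction, and by (4) its fixed point has norm at most $1/\theta$. Iterate it $O(J)$ times from $0$, rounding each coordinate to a dyadic number with error at most $\theta2^{-J-1}$. The iterates stay bounded by a constant. So they have $O(J)$ bits, and each rounding is a binary search with $O(J)$ sign tests. The last iterate $w$ is within $2^{-J}$ of the fixed point, and we take $\tilde z=z+\rho w$.

We evaluate $G$ and perform Step 2 using Lemma 3. Every sign test in Steps 1, 2 and 4 then involves at most two represented points and a bounded number of square roots. It is thus a question about $2^{O(k)}$ polynomials of degree $2^{O(k)}$ in a bounded number of variables. Fact 1 answers it within the claimed bounds.

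The same applies to the affine tests at $z^\star$ that policy improvement and Threshold require. Since policy iteration evaluates $O(nm)$ policies, the claim follows. ∎

### B.4 Lower Bound

The next lemma holds for every $1<p<\infty$ and is used again in Appendix C.

**Lemma 6.** *Let $\mathfrak p^\circ=\hat{\mathfrak p}+d$ be a distribution with $d\ne0$. Let $u_j=\omega+\mu\,\mathrm{sign}(d_j)|d_j|^{p-1}$ with $\mu>0$. Suppose that $v\le u$, with equality on the support of $\mathfrak p^\circ$. Then $h(v)=\mathfrak p^{\circ\top}v$ if $\delta=\|d\|_p$, and $h(v)<\mathfrak p^{\circ\top}v$ if $\delta<\|d\|_p$.*

*Proof.* For every $\mathfrak p$ in the uncertainty set, Hölder's inequality gives
$$\mathfrak p^\top v\le\mathfrak p^\top u\le\hat{\mathfrak p}^\top u+\mu\,\delta\,\|d\|_p^{p-1}.$$
On the other hand, $\mathfrak p^{\circ\top}v=\mathfrak p^{\circ\top}u=\hat{\mathfrak p}^\top u+\mu\|d\|_p^p$. ∎

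**Proof of Theorem 2, Item 2.** Let $x\in(1,4)^k$ and $t$ be an instance of $2$-ROOT-SUM. Create four absorbing states with values $v=(-5,-5,1,-1)$. For each $i$, create a state $s_i$ of cost $0$ with these four successors, and set
$$\alpha_i=\frac{50-x_i}{400},\qquad\hat{\mathfrak p}_{s_i}=\Big(\alpha_i,\ \alpha_i,\ \tfrac12-\alpha_i,\ \tfrac12-\alpha_i\Big),\qquad\delta_{s_i}=\frac{50+x_i}{200}.$$

Put $e_i=\sqrt{x_i}/20$ and $d=(-\alpha_i,-\alpha_i,\alpha_i+e_i,\alpha_i-e_i)$. Then $\|d\|_2^2=4\alpha_i^2+x_i/200=\delta_{s_i}^2$ and $\mathfrak p^\circ=(0,0,\frac12+e_i,\frac12-e_i)$. Since $2\alpha_i/e_i<5$, Lemma 6 applies with $u_j=(d_j-\alpha_i)/e_i$. It gives $h(v)=\sqrt{x_i}/10$.

Let $s_0$ have cost $0$, radius $0$ and a uniform transition to $s_1,\dots,s_k$. Then
$$v^\star(s_0)=\frac{\gamma^2}{10k}\sum_i\sqrt{x_i}.$$
For Threshold, take $\lambda=\gamma^2t/(10k)$.

For Policy, give $s_0$ a second action that leads with certainty to an absorbing state of value $\lambda/\gamma$. At all other states, let the two actions coincide. Unless the input is a tie, the optimal action at $s_0$ reveals the answer.

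These instances have $O(k)$ states and at most $2k$ uncertain pairs. They are built with $\mathrm{poly}(k)$ arithmetic steps on numbers of size $O(L)$. An algorithm of budget $W$ for them thus yields one of budget $W\,\mathrm{poly}(k)$ for $2$-ROOT-SUM. Theorem 1 gives $W=2^{\Omega(k)}$. ∎

## C Proof of Theorem 3: One $L_p$ Uncertainty Set

### C.1 Upper Bound

**Proof of Theorem 3, Item 1.** The reduction to $k$ unknowns in Section 5 is valid for every $p$. So it suffices to decide weak affine inequalities at $z^\star$.

As in [ACMS26, Theorem 3], we express $z_i=h_i(v(z))$ by $z_i=\mathfrak p^\top v(z)$ and the Karush–Kuhn–Tucker conditions for $\mathfrak p$. These are necessary and sufficient, because Slater's condition holds at $\hat{\mathfrak p}$.

Let $p=a/b$. Write $\mathfrak p_j-\hat{\mathfrak p}_j=y_j^b-\bar y_j^{\,b}$ with $y_j,\bar y_j\ge0$ and $y_j\bar y_j=0$. Also write $\delta=\xi^b$ with $\xi\ge0$. The ball constraint becomes $\sum_j(y_j^a+\bar y_j^{\,a})\le\xi^a$, and its gradient in $\mathfrak p$ has entries $p(y_j^{a-b}-\bar y_j^{\,a-b})$.

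Together with the inequality to be tested, we obtain $O(K)$ polynomial equations and weak inequalities of bounded degree in $O(K)$ variables. Adding squared slack variables and summing squares gives one equation of bounded degree in $O(K)$ variables. Fact 1 decides whether it has a real solution within the claimed bounds. ∎

### C.2 A Simultaneous Hilbert Identity

**Lemma 7.** *Let $a>b\ge1$ be integers, let $\beta_1,\beta_2>0$ be rational, and put $Q=1+X^2+t^2$. There are positive integers $M$ and $N=N_0^a$, and affine polynomials $l_1,\dots,l_g\in\mathbb Q[X,t]$, such that*
$$\frac1N\sum_jl_j^{2a}=\beta_1Q^a-\frac t{M^a},\qquad\frac1N\sum_jl_j^{2b}=\beta_2Q^b-\frac X{M^b}.$$

*Proof.* Work in the space of pairs of real polynomials of degrees at most $2a$ and $2b$. Let $\mathcal C$ be the convex cone generated by the pairs $(l^{2a},l^{2b})$ with $l$ rational and affine.

Let $(\psi_1,\psi_2)\neq0$ be a linear functional that is nonnegative on $\mathcal C$. By continuity, $\psi_1(l^{2a})+\psi_2(l^{2b})\ge0$ for all real affine $l$. Scaling $l$ towards $0$ and towards infinity shows that each of the two terms is nonnegative.

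By rotation invariance, $Q^a$ is a positive multiple of the average of $l^{2a}$ over all unit coefficient vectors. The powers $l^{2a}$ span the polynomials of degree at most $2a$. Hence $\psi_1(Q^a)>0$ unless $\psi_1=0$. The same holds for $\psi_2$ and $Q^b$.

Every such functional is therefore positive at $(\beta_1Q^a,\beta_2Q^b)$, so this point is interior to $\mathcal C$. For large $M$, the pair of right-hand sides lies in $\mathcal C$. By Carathéodory's theorem, it is a nonnegative combination of linearly independent generators. The weights are rational, because all these vectors are. Let $N_0$ be a common denominator of the weights, and repeat each generator $N$ times its weight. ∎

### C.3 Lower Bound

**Proof of Theorem 3, Item 2.** Since $(p-1)(q-1)=1$ and $p\ne2$, one of $p$ and $q$ is not an integer. Write it in lowest terms as $a/b$, so that $a>b\ge2$.

Let $(x,t)$ be an instance of $\frac ba$-ROOT-SUM with $\ell$ terms, and put $X=\sum_ix_i$. Apply Lemma 7 with constants $\beta_1,\beta_2$ chosen below. Let $w$ be the list that contains $N$ copies of each $x_i/M^b$ and the numbers $l_j(X,t)^{2b}$. It has $\Theta(\ell)$ nonnegative entries, and
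$$\sum_jw_j=N\beta_2Q^b,\qquad\sum_jw_j^{a/b}=N\beta_1Q^a+\frac N{M^a}\big(\Sigma(x)-t\big).\tag{6}$$

We build an RMC with one uncertain state $s_0$ of cost $0$, whose successors are absorbing states with values $v$. Then $v^\star(s_0)=\gamma h(v)$. We also define a rational $\lambda'$ such that comparing $h(v)$ with $\lambda'$ solves the instance.

*Case $q=a/b$.* Take $\beta_1=\frac12$ and $\beta_2=1$. Following [ACMS26], give $s_0$ two successors of values $\pm w_j$ for each $j$. Let the nominal distribution be uniform, and let $\delta$ equal the nominal probability of one successor.

Put $d_j=\delta\,\mathrm{sign}(v_j)(|v_j|/\|v\|_q)^{q-1}$. This vector sums to zero and satisfies $\|d\|_\infty\le\|d\|_p=\delta$, so $\hat{\mathfrak p}+d$ is a distribution. Lemma 6 with $u=v$ gives $h(v)=\delta\|v\|_q$. By (6),
$$\|v\|_q^q=(N_0Q)^a+\frac{2N}{M^a}\big(\Sigma(x)-t\big).$$
With $\lambda'=\delta(N_0Q)^b$, the difference $h(v)-\lambda'$ has the sign of $\Sigma(x)-t$.

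*Case $p=a/b$.* Take $\beta_1=3^a-2^a-1$ and $\beta_2=2^b+1$, and put $Z=N\beta_2Q^b$. Give $s_0$ the radius $\delta=(3N_0Q)^b/Z$ and the successors in the table. The last column defines a second distribution $\mathfrak p^\circ$.

| Successors | Value | $\hat{\mathfrak p}$ | $\mathfrak p^\circ$ |
|---|---|---|---|
| one for each $w_j$ | $-(N\beta_2)^a$ | $w_j/Z$ | $0$ |
| $N$ states | $2^{a-b}$ | $0$ | $(2Q)^b/Z$ |
| $N$ states | $1$ | $0$ | $Q^b/Z$ |

By (6) and the choice of $\beta_2$, both $\hat{\mathfrak p}$ and $\mathfrak p^\circ$ sum to one. Again by (6), the vector $d=\mathfrak p^\circ-\hat{\mathfrak p}$ satisfies
$$\|Zd\|_p^p=(3N_0Q)^a+\frac N{M^a}\big(\Sigma(x)-t\big)=(Z\delta)^p+\frac N{M^a}\big(\Sigma(x)-t\big).$$
Put $\lambda'=\mathfrak p^{\circ\top}v$ and $u_j=\mathrm{sign}(d_j)|N\beta_2d_j|^{p-1}$. Then $u=v$ on the support of $\mathfrak p^\circ$. Elsewhere $u\ge v$, because $|d_j|\le1$.

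If $\Sigma(x)>t$, then $\delta<\|d\|_p$, and Lemma 6 gives $h(v)<\lambda'$. If $\Sigma(x)<t$, then $\mathfrak p^\circ$ lies strictly inside the ball. Moving a little mass from a state of value $1$ to a state of value $2^{a-b}$ then shows that $h(v)>\lambda'$.

*Conclusion.* For Threshold, take $\lambda=\gamma\lambda'$. For Policy, give $s_0$ a second action that leads with certainty to an absorbing state of value $\lambda'$. Unless the input is a tie, either output determines the sign of $\Sigma(x)-t$.

The instance has one uncertain pair, $K=\Theta(\ell)$ uncertain transitions and $O(K)$ states. It is built with $\mathrm{poly}(\ell)$ arithmetic steps on numbers of size $O(L)$. An algorithm of budget $W$ for it thus yields one of budget $W\,\mathrm{poly}(\ell)$ for $\frac ba$-ROOT-SUM. Theorem 1 gives $W=2^{\Omega(K)}$. ∎
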